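\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F_2}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\Dk}{D_{\rm key}}
\begin{document}

\title{Optimal Yields for Multi-Party Distillation and\\ Conference Key Agreement at Weak Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, to leading order in the noise, how many perfect multi-partite states can be distilled by local operations and unlimited two-way communication. Let $\psi$ be any stabilizer state of a fixed number of parties, each holding one entangled qubit. If $\psi$ is mixed with white noise to infidelity $\epsilon$, the optimal yield is $1-c(\psi)\,\epsilon\log(1/\epsilon)+O(\epsilon\log\log(1/\epsilon))$, for an explicit rational number $c(\psi)$. We prove the corresponding law for CSS states with a transitive symmetry under independent depolarizing noise. We also prove it for the conference key capacity of GHZ states under white or independent Pauli noise, where a prepare-and-measure protocol is optimal to this order. For the three-party GHZ state with white noise the coefficient is $4/7$. The main step is an upper bound, valid for all protocols, in which the costs of bit-flip and phase errors add.
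\end{abstract}

\section{Introduction}

Distant parties who want to use an entangled state must first remove the noise it has picked up on the way. The basic figure of merit is the yield, the number of perfect copies obtained per noisy copy by local operations and classical communication (LOCC). Even for two parties the optimal yield is unknown in general, but it is understood for good channels. A Bell-diagonal state of infidelity $\epsilon$ has yield $1-\epsilon\log(1/\epsilon)+O(\epsilon)$, because hashing \cite{BDSW} meets the relative entropy bound \cite{VP} to this order. Our aim is the corresponding law for more than two parties.

Many protocols are available. Maneva and Smolin \cite{MS} extended hashing to Greenberger-Horne-Zeilinger (GHZ) states. Chen and Lo \cite{CL} improved its yield, treated Calderbank-Shor-Steane (CSS) states (see also \cite{ADB}), and derived prepare-and-measure protocols for conference key agreement. They left the optimal yields open. Hostens, Dehaene and De Moor \cite{HDD} improved CSS hashing further, and there are protocols for all stabilizer states \cite{KMBD,GKV,HDD2} and for general sources \cite{SW}.

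What has been missing is a matching upper bound. Splitting the parties into two groups does not give one, since a group acting jointly can detect most errors for free. Recently Sun \cite{Sun}, Shekhar and Elkouss \cite{SE}, and Ishihara, Roga and Takeoka \cite{IRT} went beyond such cuts. They found exact GHZ or key rates for networks of pure states, for flagged mixtures of Bell networks, and for erasure links. The monotones of \cite{SE,IRT} are defined on all states, but we know of no evaluation that determines the yield when the errors are hidden from the parties.

We borrow from \cite{Sun,SE}, and from the classical argument of \cite{TW}, the idea of running a given protocol on a product state as well as on its true input. Two further ideas are needed. First, a product state does not expose the cost of phase errors, which leave the $Z$-correlations of a GHZ state intact. We therefore run the protocol on a whole chain of partially dephased states and combine the constraints in one entropy inequality. Second, a protocol can remove errors without learning them, as degenerate codes do \cite{DSS}. We use hypercontractivity to show that this gains nothing at leading order.

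In Section~II we set up the problem and describe hashing, with the GHZ state as the example. In Section~III we state the upper bound (Theorem~1) and show that it is attained, to leading order, for all our stabilizer states under white noise (Theorem~2) and for large classes under independent noise (Theorem~3). Section~IV proves the upper bound, and Section~V treats conference keys (Theorem~4). For the three-party Werner-like GHZ state, the coefficient of $\epsilon\log(1/\epsilon)$ is $8/7$ in \cite{MS} and $5/7$ in \cite{CL}, and cuts show that it is at least $3/7$. We prove that the optimum is $4/7$, both for GHZ states and for key. With $N$ parties the optimum is about $1/(N-1)$, while cuts give only $3/(2^N-1)$.

\section{Distillation of the GHZ state}

\subsection{Error patterns and yields}

Throughout, $N$ parties hold one qubit each of a stabilizer state $\psi$ in which no qubit is unentangled. Let $\mathcal P=(\F^2)^N$ be the Pauli group modulo phases, with its symplectic form, and let $\cS\subset\mathcal P$ be the stabilizer. The error classes form the $N$-dimensional space $\cE=\mathcal P/\cS$. The states $\psi_e$ obtained by applying the errors $e\in\cE$ to $\psi$ form an orthonormal basis. For a string $e\in\cE^n$, $\psi_e$ is the corresponding tensor product. We use the same letter for a vector and its projector.

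The parties share $\rho^{\otimes n}$. The yield $D(\rho)$ is the supremum of the rates $k/n$ at which LOCC can produce $\psi^{\otimes k}$ with fidelity tending to one. The conference key capacity $\Dk(\rho)$ is defined likewise for $k$ uniform bits common to all parties. These must be secret from an eavesdropper, Eve, who holds a purification and hears all messages. Put
\[
p(e)=\bra{\psi_e}\rho\ket{\psi_e},\qquad \epsilon=1-p(0),\qquad \ell=\log(1/\epsilon),\qquad \chi=H(e)-S(\rho).
\]
Here $e$ has distribution $p$, $S$ is the von Neumann entropy, and logarithms are binary. The quantity $\chi$ vanishes if $\rho$ is diagonal in the basis $\psi_e$, as it is for Pauli noise. It is convex in $\rho$, so $\chi\le Nx$ for any mixture $(1-x)\psi+x\sigma$. Unless stated otherwise, $0<\epsilon\le1/16$. The letter $C$ and the constants in $O(\cdot)$ depend only on $N$.

Since $x\log(1/x)=x\ell+O(\epsilon)$ for $0\le x\le\epsilon$, every subspace $U\subset\cE$ satisfies
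\begin{equation}
H(e\mid e+U)=p(U\setminus0)\,\ell+O(\epsilon). \label{weak}
\end{equation}

\subsection{Multi-party hashing}

{\bf Readings:} A reading is a local measurement on two copies whose outcomes, on input $\psi_e\otimes\psi_{e'}$, determine a linear function $F(e,e')$. Its rank on a subspace $U$ is $\rk_F(U)=\frac12\dim F(U\times U)$.

For CSS states read in the $Z$ or $X$ basis, the following claim is essentially the analysis of \cite{HDD}. Treating $X$ and $Z$ alike in order to cover all stabilizer states is an idea of \cite{GKV,HDD2}.

{\bf Claim 1:} Let $\epsilon<1/2$. Suppose that numbers $m_F\ge0$, for finitely many readings $F$, satisfy
\[
\sum_F m_F\rk_F(U)>H(e\mid e+U)\quad\text{for every subspace }U\ne0.
\]
Then $D(\rho)\ge1-\sum_Fm_F$.

{\it Proof}: A random stabilizer makes each copy diagonal, so we may regard the input as $\psi_e$ with $e\in\cE^n$ drawn from $p^n$. Take $n$ odd and choose a uniformly random binary $n\times n$ matrix $O$ with $O^TO=I$. Each party applies $\ket x\mapsto\ket{Ox}$. This acts as $O$ on both $X$-strings and $Z$-strings. After a known Pauli correction it therefore maps $\psi_e$ to $\psi_{Oe}$. The parties apply each reading $F$ to $\lfloor m_Fn/2\rfloor$ pairs of copies, find the typical string consistent with the outcomes, and correct the remaining copies.

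Let $e'\neq e$ be typical strings, and let $U$ be the span of the entries of $x=e-e'$, with $u=\dim U$. In a basis of $U$, $x$ is a tuple of $u$ independent vectors of $\F^n$. Their span does not contain the all-ones vector, since $\epsilon<1/2$. The orthogonal group fixes that vector and acts as the full symplectic group on its complement, the even-weight vectors. By Witt's theorem, the even-weight components of $Ox$ are uniform among the independent tuples with prescribed inner products. For large $n$ there are at least $2^{(n-N-1)u}$ such tuples. So each value of $Ox\in U^n$ has probability at most $C2^{-nu}$, and $e'$ survives with probability at most $C2^{-n\sum_Fm_F\rk_F(U)}$. Only $2^{nH(e\mid e+U)+o(n)}$ typical strings differ from $e$ by an element of $U^n$. A union bound finishes the proof.~Q.E.D.

For the GHZ state with $N\ge3$, an error consists of a phase bit $e_{\rm ph}$ and a bit-flip pattern $e_{\rm bit}$, defined up to complement. Let $w_0$ be the probability of a pure phase error. Let $w_i$ be the probability that party $i$ alone is flipped, with either phase, and put $w_*=\epsilon-w_0-\sum_{i=1}^Nw_i$. Define
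\[
\bar w=\max\Big\{w_1,\dots,w_N,\ \frac{w_1+\dots+w_N}{N-1}\Big\}.
\]
Measuring all qubits in $X$ reads $e_{\rm ph}$, and measuring all in $Z$ reads $e_{\rm bit}$. Any $N-1$ of the single flips are independent, so
\[
p(U\setminus0)\le w_0\rk_X(U)+(\bar w+w_*)\rk_Z(U).
\]
Also $\rk_X(U)+\rk_Z(U)\ge1$ for $U\ne0$. Claim~1 and (\ref{weak}) now give
\begin{equation}
D(\rho)\ge1-(w_0+\bar w+w_*)\ell-O(\epsilon). \label{ghzlow}
\end{equation}
This protocol pays for the two kinds of error separately. The question is whether every protocol must.

\section{CSS states and general stabilizer states}

\subsection{The price of an error}

{\bf Settings:} A setting is a choice of one of $X,Y,Z$ for each party in a nonempty set $B$. These operators span a subspace $T\subset\mathcal P$, and measuring them reveals $\dim(\cS\cap T)$ independent stabilizers. The density of the setting is $\dim(\cS\cap T)/|B|$.

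{\bf Layers and core:} If some setting has density above $1/2$, measure one of largest density, and call its parties layer~1. The other parties are left in a stabilizer state that depends on the outcome only through a Pauli operator. Repeat on that state until no setting has density above $1/2$. This gives $r\ge0$ layers and a core of $N_0\ge0$ remaining parties. The construction imitates the principal partition of a matroid.

Suppose layer $j$ has $s_j+d_j$ parties and reveals $s_j$ stabilizers. Layers $j$ and $j+1$ together form a setting that reveals $s_j+s_{j+1}$ stabilizers at step $j$, so the densities do not increase. They are below $1$, since no qubit of $\psi$ is unentangled. Put
\[
\kappa_j=\frac{s_j}{d_j},\qquad \kappa_{r+1}=1,\qquad \mu_j=\kappa_j-\kappa_{j+1}\ge0,\qquad M=s_1+\dots+s_r+\frac{N_0}2 .
\]

After local Clifford operations we may assume that every layer is measured in $Z$ and that the all-zero outcome is possible. Let $T_j$ be the span of the $Z$'s on the first $j$ layers, and let $U_j$ be its image in $\cE$. Then $U_0=0$ and $\dim U_j=u_j:=d_1+\dots+d_j$. The outcomes of the first $j$ layers are uniform on a linear space $V_j$, also of dimension $u_j$.

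{\bf Prices:} Put $\kappa(e)=\kappa_j$ for $e\in U_j\setminus U_{j-1}$, and $\kappa(e)=1$ for $e\notin U_r$.

The GHZ state with $N\ge3$ has one layer and $M=N-1$. Its pure phase error has price $N-1$, and every other error has price $1$. The five-qubit ring state has no layers, because its nontrivial stabilizers have weight at least three.

{\bf Theorem 1:} For every $\psi$ as above and every state $\rho$ with $0<\epsilon\le1/16$,
\begin{equation}
D(\rho)\le1-\frac{\ell}{M}\sum_{e\ne0}\kappa(e)p(e)+C(\epsilon\log\ell+\chi). \label{main}
\end{equation}
If $\psi$ is the GHZ state and $N\ge3$, the same bound holds for $\Dk(\rho)$.

The proof is in Section~IV. It applies to all separable operations.

\subsection{Optimal distillation of Werner-like states}

{\bf Theorem 2:} Let $\psi$ be any $N$-qubit stabilizer state with no unentangled qubit, and let $\rho=(1-\epsilon)\psi+\epsilon(I-\psi)/(2^N-1)$. Then $D(\rho)=1-c(\psi)\epsilon\ell+O(\epsilon\log\ell)$, where
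\[
c(\psi)=\frac1M\Big[1+\sum_{j=1}^r(\kappa_j-1)\frac{2^{u_j}-2^{u_{j-1}}}{2^N-1}\Big].
\]

For example, the five-qubit ring state has $c=2/5$.

{\it Proof}: The upper bound is Theorem~1. For the lower bound define readings $F_0,\dots,F_r$. In $F_j$ the parties in the first $j$ layers measure $Z$ on both copies, and every other party makes a Bell measurement on its two qubits. This measures $g\otimes I$ for $g\in\cS\cap T_j$, and $g\otimes g$ for $g\in\cS\cap T_j^\perp$. Hence
\[
F_j(e,e')=(e+U_j',\ e+e'+U_j),
\]
where $U_j'$ is the image of $T_j^\perp$ in $\cE$. The successive quotients of the chain
\[
0=U_0\subset\dots\subset U_r\subset U_r'\subset\dots\subset U_0'=\cE
\]
have dimensions $d_1,\dots,d_r,N_0,s_r,\dots,s_1$.

Given $m_0,\dots,m_r\ge0$, put $m=\sum_jm_j$ and $x_l=\frac12\sum_{j<l}m_j$. Any values with $0\le x_1\le\dots\le x_r\le m/2$ arise in this way. Give the quotients of the chain the weights
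\[
x_1,\ \dots,\ x_r,\ m/2,\ m-x_r,\ \dots,\ m-x_1,
\]
and list these, each repeated according to its dimension, as $\omega_1\le\dots\le\omega_N$. Intersecting $U$ with the chain shows that $\sum_jm_j\rk_{F_j}(U)$ is a sum of $u=\dim U$ terms of this list. It is therefore at least $\omega_1+\dots+\omega_u$. On the other hand $p(U\setminus0)=\epsilon(g_1+\dots+g_u)$, where $g_a=2^{a-1}/(2^N-1)$.

Choose $x_l$ to be the average of $g_a$ over $u_{l-1}<a\le u_l$, and choose $m=c(\psi)$. Then
\[
\sum_a\omega_a=mM-\sum_lx_l(s_l-d_l)=1=\sum_ag_a.
\]
So $\omega$ and $g$ also have equal sums over $a>u_r$. In that range $\omega_a\le m$ and, if $r>0$, $g_a\ge2x_r$. Hence $x_r\le m/2$, and the choice is admissible.

The partial sums of $\omega$ dominate those of $g$. Up to $u_r$ this holds because $g$ is increasing. Beyond $u_r$ we have $m/2\le\omega_a\le m$, while $g_a$ doubles at each step. So once $g_a\ge\omega_a$ this remains true, and the equality of the total sums gives the domination.

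Finally, multiply each $m_j$ by $\epsilon\ell$ and add $C\epsilon$ to $m_0$. Since $\rk_{F_0}(U)=u/2$, (\ref{weak}) shows that Claim~1 applies.~Q.E.D.

\subsection{Optimal distillation under independent noise}

{\bf Theorem 3:} Let each qubit of $\psi$ independently suffer $X,Y,Z$ with probabilities $q_X,q_Y,q_Z$, and let $q=q_X+q_Y+q_Z\to0$. Then
\[
D(\rho)=1-\Theta\log(1/q)+O(q\log\log(1/q))
\]
in the following cases.
\begin{enumerate}
\item[(a)] If $\psi$ has no layers and $q_X=q_Y=q_Z$, then $\Theta=2q$.
\item[(b)] Let $\psi$ be a CSS state that is invariant under a transitive group of permutations of the qubits, with $s$ generators of $Z$-type and $d<s$ of $X$-type. Then $\Theta=N\big[(q_X+q_Y)/s+q_Z/d\big]$.
\end{enumerate}

{\it Proof}: Errors on two or more qubits have probability $O(q^2)$ and can be absorbed in the error term.

(a) Here $M=N/2$, so Theorem~1 gives the upper bound. Given $U$, let $T$ be the span of the single-qubit errors whose classes lie in $U$. There are at most $\frac32\dim T$ such errors. By (\ref{half}) below, $\dim U\ge\dim T-\dim(\cS\cap T)\ge\frac12\dim T$. Their total probability is thus at most $q\dim U=2q\rk_{F_0}(U)$, and Claim~1 applies.

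(b) Averaging an information set over the group shows that a set $B$ of qubits supports at most $s|B|/N$ independent $Z$-type stabilizers and at most $d|B|/N$ of $X$-type. Consider the stabilizers revealed by a setting. Their $X$-parts are supported on the parties measuring $X$ or $Y$, and those with no $X$-part are supported on the parties measuring $Z$. So no density exceeds $s/N$. We may therefore take a single layer, with $M=s$. The error $Z_i$ has price $s/d$, and $X_i,Y_i$ have price $1$. This gives the upper bound.

Suppose $U$ contains $X_i$ or $Y_i$ exactly for $i\in B$, and $Z_i$ exactly for $i\in B'$. The same support bounds give $\rk_Z(U)\ge s|B|/N$ and $\rk_X(U)\ge d|B'|/N$. So Claim~1 applies with $m_Z=N(q_X+q_Y)\ell/s+Cq$ and $m_X=Nq_Z\ell/d+Cq$.~Q.E.D.

If $s<d$ we exchange $X$ and $Z$. If $s=d$, the argument in (b) shows that there are no layers. Thus Theorem~3 covers depolarizing noise on every entangled CSS state with a transitive symmetry, such as the states of cyclic and Reed-Muller codes.

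\section{The upper bound for arbitrary protocols}

We use two published forms of hypercontractivity. A real polynomial $f$ of degree at most $g$ on the Boolean cube, with the uniform measure, satisfies \cite[Theorems 9.21 and 9.22]{OD}
\begin{equation}
\|f\|_\lambda\le(8\lambda)^{g/2}\|f\|_1\qquad(\lambda\ge2). \label{bonami}
\end{equation}
A Hermitian operator on $n$ qubits, with Pauli expansion $A=\sum_Q\hat A(Q)Q$, satisfies \cite{MO}
\begin{equation}
\sum_Q\eta^{|Q|}\hat A(Q)^2\le\big(2^{-n}\Tr|A|^{1+\eta}\big)^{2/(1+\eta)}\qquad(0\le\eta\le1), \label{mo}
\end{equation}
where $|Q|$ is the weight of $Q$. In this section $0<\eta\le1/2$, $k\le n$ and $\Delta=n-k$.

\subsection{Three inequalities}

The first inequality is a discrete Brascamp-Lieb inequality \cite{CDKSY}. We include a proof by the doubling method of \cite{GN}.

{\bf Claim 2:} Let $\pi_i$ be linear maps on a finite binary space $V$, and let $\theta>0$. Suppose $\dim V'\le\theta\sum_i\dim\pi_iV'$ for all subspaces $V'$. Then every random $v\in V^n$ satisfies $H(v)\le\theta\sum_iH(\pi_iv)$.

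{\it Proof}: The chain rule reduces the claim to $n=1$. Let $v$ maximize $J(v)=H(v)-\theta\sum_iH(\pi_iv)$, and let $v'$ be an independent copy. Since $H(\pi_iv\mid\pi_i(v+v'))\ge H(\pi_iv\mid v+v')$, we have
\[
2J(v)\le J(v+v')+J(v\mid v+v')\le J(v+v')+J(v).
\]
So $v+v'$ is also a maximizer. Each doubling squares the Fourier coefficients, so the iterates converge to the uniform distribution on a subspace. There $J\le0$.~Q.E.D.

The second inequality deals with the core.

{\bf Claim 3:} Let $\Phi$ be a stabilizer state of $N_0\ge1$ parties with no setting of density above $1/2$. Let $K=\bigotimes_iK_i$, where each $K_i$ is a contraction from $n$ qubits to $k$ qubits. Let $\xi$ be a unit vector in the span of the states $\Phi_e$ with errors in at most $t$ of the $n$ copies. Then
\[
|\bra{\Phi^{\otimes k}}K\ket\xi|^2\le\eta^{-N_0t}\,2^{-(1/2-\eta)N_0\Delta}.
\]

{\it Proof}: In this proof $\cS$ is the stabilizer of $\Phi$. Put $g(T)=\dim(\cS\cap T)$, so that $g(T^\perp)=g(T)+N_0-\dim T$. If $T$ is a direct sum of single-party subspaces, then $T'=T\cap T^\perp$ is zero or the span of a setting. From $g(T)+g(T^\perp)\le g(T')+g(T'^\perp)$ we get
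\begin{equation}
2g(T)-\dim T\le2g(T')-\dim T'\le0. \label{half}
\end{equation}
Hence Claim~2 applies to $\cS$, with $\theta=1/2$ and the projections to the parties. For nonnegative functions $f_i$ and any $n'$ it follows that
\begin{equation}
\sum_{v\in\cS^{n'}}\prod_if_i(v_i)\le\prod_i\Big(\sum_xf_i(x)^2\Big)^{1/2}. \label{bl}
\end{equation}
Indeed, draw $v$ with probability proportional to the summand. The logarithm of the left side is then $H(v)+\sum_i\E\log f_i(v_i)$, and $H(v_i)+\E\log f_i(v_i)^2\le\log\sum_xf_i(x)^2$.

Let $J$ be a random set containing each copy independently with probability $\gamma=\eta^{N_0}$. Then
\[
\E\,[\Phi^{\otimes J^c}\otimes I_J]=\big((1-\gamma)\Phi+\gamma I\big)^{\otimes n}\ge\gamma^t\ket\xi\bra\xi.
\]
Fix $J$, and put $n_1=n-|J|$ and $A_i=K_i^\dagger K_i$. For Pauli operators $P$ on $J^c$ and $P'$ on the output, let $f_i(P,P')=|\Tr P'K_iPK_i^\dagger|$. Pauli orthogonality gives
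\[
\sum_{P,P'}f_i^2=2^k\sum_P\Tr A_iPA_iP=2^{k+n}4^{n_1}\,\Xi_i(J),\qquad
\Xi_i(J):=\sum_{\operatorname{supp}Q\subset J}\hat A_i(Q)^2 .
\]
Expanding each projector $\Phi$ as the average of its stabilizers and using (\ref{bl}), we obtain
\[
\bra{\Phi^{\otimes k}}K(\Phi^{\otimes J^c}\otimes I_J)K^\dagger\ket{\Phi^{\otimes k}}
\le2^{-N_0(n_1+k)}\sum_{v\in\cS^{n_1+k}}\prod_if_i(v_i)\le\prod_i\big(2^\Delta\,\Xi_i(J)\big)^{1/2}.
\]
Now $0\le A_i\le I$, and $A_i$ has rank at most $2^k$. By Minkowski's inequality and (\ref{mo}),
\[
\big(\E\,\Xi_i(J)^{N_0}\big)^{1/N_0}\le\sum_Q\eta^{|Q|}\hat A_i(Q)^2\le2^{-2(1-\eta)\Delta}.
\]
Averaging over $J$ with H\"older's inequality proves the claim.~Q.E.D.

The third inequality deals with the layers. Let $z$ be a string of $Z$-outcomes for all layers on $n$ copies. Write $z_i$ for the part held by party $i$, $z^j$ for layer $j$, and $z^{\le j}$ for the first $j$ layers. Let $b_j=z^{\le j}+V_j^n$ be the syndrome of the first $j$ layers. The total correlation is $\TC(z)=\sum_iH(z_i)-H(z)$.

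{\bf Claim 4:} If the random string $z$ always has at most $t$ copies outside $V_r$, then
\[
H(z\mid b_r)+(1-\eta)\sum_{j=1}^r\mu_jH(z^{\le j}\mid b_j)\le\TC(z)+Ct\log(1/\eta).
\]

{\it Proof}: First consider one copy of layer $l$. Let $V=\{v:(0,v)\in V_l\}$, of dimension $d_l$. The dual of $V$ consists of the stabilizers revealed by this layer. By maximality of the density, any subset $B$ of the layer supports at most $s_l|B|/(s_l+d_l)$ independent dual words. Applying this to the complement of $B$ shows that $B$ supports at most $d_l|B|/(s_l+d_l)$ independent words of $V$. Claim~2 therefore gives $\TC(v)\ge\kappa_lH(v)$ for random $v\in V$.

We need a version that tolerates errors. For any random outcome $x$ of the layer, with $\gamma=\Pr(x\notin V)$ and $\eta'=\eta/N$, we show that
\begin{equation}
(\kappa_l-\eta')H(x\mid x+V)\le\TC(x)+C\gamma\log(1/\eta). \label{robust}
\end{equation}
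The cases $\gamma=0,1$ are clear. Otherwise let $g$ indicate the event $x\notin V$, and let $v$ be $x$ conditioned on $g=0$. Then $H(x\mid x+V)\le(1-\gamma)H(v)+N\gamma$, and
\[
\TC(x)=\TC(x\mid g)+\sum_iI(x_i;g)-H(g)\ge\kappa_l(1-\gamma)H(v)+\sum_iI(x_i;g)-H(g).
\]
Let $v^*$ be the most likely value of $v$, and put $\lambda=\Pr(x\ne v^*)$. Then $\lambda\le\gamma+(1-\gamma)H(v)$. Keeping only the term $g=1$ in the expression of mutual information as an average divergence gives
\[
I(x_i;g)\ge\gamma\big[\Pr(x_i\ne v_i^*\mid g=1)\log(1/\lambda)-1\big].
\]
These conditional probabilities sum to at least one. Using $\log y\le y$, we find
\[
H(g)-\sum_iI(x_i;g)\le\gamma\log(\lambda/\gamma)+C\gamma\le\eta'\lambda+\gamma\log(1/\eta')+C\gamma.
\]
This proves (\ref{robust}). By translation, it also holds when $\gamma$ is the probability of missing any fixed coset of $V$.

Now reveal $z$ layer by layer, and within each layer copy by copy. Let $x$ be the current piece, in layer $l$. The past and any $b_j$ with $j\ge l$ determine $x+V$. By the chain rule, the left side of the claim is at most the sum over all pieces of $H(x\mid x+V,\text{past})$ with coefficient
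\[
1+(1-\eta)(\kappa_l-1)\le\kappa_l-\eta'.
\]
Here we used $\kappa_l-1\ge1/N$. The sum of the terms $\TC(x\mid\text{past})$ is at most $\TC(z)$. Apply (\ref{robust}) conditionally on the past, using the coset that keeps the current copy in $V_l$, or any coset if there is none. Within each layer the averaged values of $\gamma$ add up to at most $t$.~Q.E.D.

\subsection{A bound for one block}

An LOCC protocol has product Kraus operators $K_m$ with $\sum_mK_m^\dagger K_m\le I$. We measure its success on an input $\sigma$ by the {\it score}
\[
\sum_m\Tr L_mK_m\sigma K_m^\dagger L_m^\dagger,
\]
where the contractions $L_m$ are of one of two kinds.

{\bf State test:} Each party outputs $k$ qubits and $L_m=\bra{\psi^{\otimes k}}$. The score is the fidelity.

{\bf Key test:} Each party outputs $k$ key qubits and a private register, and
\[
L_m=2^{-k/2}\sum_{y\in\F^k}\bra{y,\dots,y}\otimes G_{m,y},
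\]
where the $G_{m,y}$ are contractions defined on the joint private registers. We use this test only when $\psi$ is the GHZ state and $N\ge3$.

A secure key protocol has score close to one for some key test, by the argument behind private states \cite{HHHO}. Let $m$ be the transcript, and let the parties keep everything they would discard. Let $\Omega$ purify the input, and let $\xi_m$ purify Eve's subnormalized state for transcript $m$ in the ideal output. By Uhlmann's theorem, the root fidelity between the real and ideal outputs is $\sum_m\bra{\xi_m}L_mK_m\ket\Omega$ for suitable $G_{m,y}$. By Cauchy-Schwarz its square is at most the score.

{\bf Claim 5:} Let $\cT\subset\cE^n$ be a nonempty set of strings with at most $t$ nonzero entries each, and let $\cT_j$ be its image in $(\cE/U_j)^n$. Suppose a protocol has score at least $2^{-a}$ on the uniform mixture of the $\psi_e$, $e\in\cT$. Then
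\[
\log|\cT|+\sum_{j=1}^r\mu_j\log\frac{|\cT|}{|\cT_j|}\ \lesssim\ M\Delta,
\]
where $x\lesssim y$ means $x\le y+C\big[\eta(\Delta+\log|\cT|)+t\log(1/\eta)+a+1\big]$.

{\it Proof}: For operators, $\|\cdot\|_2$ denotes the Hilbert-Schmidt norm.

{\em Step 1: choosing one Kraus operator.} For $0\le j\le r$, let $P_j$ project onto the span of the $\psi_e$ with $e\in\cT+U_j^n$. Its rank is $|\cT_j|2^{nu_j}$. Put $\sigma_j=P_j/\Tr P_j$, and let $\sigma_{r+1}$ be maximally mixed. Let $\tau=2^{-a}/(r+2)$. Since $\sum_m\Tr K_m\sigma_jK_m^\dagger\le1$ for each $j$, some pair $(K,L)=(K_m,L_m)$ satisfies
\[
f:=\Tr LK\sigma_0K^\dagger L^\dagger\ge\tau\sum_{j=0}^{r+1}\Tr K\sigma_jK^\dagger,\qquad f>0.
\]
This inequality is homogeneous, so we may rescale the factors of $K$ to have $\|K_i\|_2^2=\vartheta2^k$, where $\vartheta=\tau/(4N^2)$. Then $\Tr K\sigma_{r+1}K^\dagger=\vartheta^N2^{-N\Delta}$.

For the state test, let $R_i$ project onto the left singular vectors of $K_i$ with singular value above $1$. For the key test, let $R_i$ project onto the key values $y$ with $\|\bra yK_i\|_2>1$. In each case there are at most $\vartheta2^k$ of them, so $\|LR_i\|^2\le\vartheta$. For the state test this uses the fact that each party's marginal is maximally mixed.

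Replace every $K_i$ by $(I-R_i)K_i$. This changes $\sqrt f=\|LK\sigma_0^{1/2}\|_2$ by at most $N\sqrt{\vartheta f/\tau}=\sqrt f/2$, and it increases no $\Tr K\sigma_jK^\dagger$. For the new $K$ put
\[
W=\|LKP_0\|_2^2,\qquad W_j=2^{-nu_j}\Tr KP_jK^\dagger.
\]
We have shown that
\begin{equation}
W\ge\frac\tau4\,\vartheta^N|\cT|\,2^{-N\Delta},\qquad W\ge\frac\tau4\,\frac{|\cT|}{|\cT_j|}\,W_j. \label{AB}
\end{equation}
In both tests we now have $\|\bra yK_i\|_2\le1$ for all $y$. In the state test each $K_i$ is a contraction.

{\em Step 2: flattening the input.} Put $\phi=P_0K^\dagger L^\dagger/\sqrt W$, so that $\|\phi\|_2=1$ and $\Tr LK\phi=\sqrt W$. In the state test $\phi$ is a vector, a superposition of sparse errors. Let $\Pi(z^{\le j})$ be the projector onto an outcome of the first $j$ layers. Put $\pi_j(z^{\le j})=\|\Pi(z^{\le j})\phi\|_2^2$, and let $\nu_j(b)$ be the mass that $\pi_j$ gives to the coset $b$ of $V_j^n$. At most $|\cT|$ cosets have positive mass.

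The function $\pi_j$ is a linear combination of terms $\bra{\psi_e}\Pi(z^{\le j})\ket{\psi_{e'}}$ with $e,e'\in\cT$. On a fixed coset, a copy in which both $e$ and $e'$ vanish contributes a constant factor. So on each coset $\pi_j$ is a nonnegative polynomial of degree at most $2Nt$.

Put $\zeta=\tau^{N+1}2^{-N\Delta}/(C_0|\cT|)$. By (\ref{AB}), a large enough constant $C_0$ ensures
\begin{equation}
4N\zeta|\cT|^2\le W,\qquad 2^\Delta\zeta\le\tau/16. \label{zeta}
\end{equation}
Put $\lambda=1+1/\eta$ and $\Gamma=[(8\lambda)^{Nt\lambda}/\zeta]^\eta$. Then $\log\Gamma\lesssim0$. Call $z^{\le j}$ {\it heavy} if
\[
\pi_j(z^{\le j})>\Gamma\,2^{-nu_j}\nu_j(b_j).
\]
By (\ref{bonami}) and Markov's inequality, the heavy points carry at most a fraction $(8\lambda)^{Nt\lambda}\Gamma^{1-\lambda}=\zeta$ of the mass of each coset. Let $\phi'$ be the sum of $\Pi(z)\phi$ over the strings $z$ with no heavy prefix $z^{\le j}$, $1\le j\le r$. Then $\|\phi-\phi'\|_2^2\le r\zeta$. We claim that
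\begin{equation}
|\Tr LK\phi'|\ge\sqrt W/2. \label{keep}
\end{equation}
In the state test this follows from (\ref{zeta}), since $LK$ is a contraction. In the key test $r=u_1=1$, the projector $P_1$ is diagonal in $z$, and $P_1(\phi-\phi')=\phi-\phi'$. By Cauchy-Schwarz,
\[
\|LK\ket z\|^2\le2^{-k}\Big(\sum_y\prod_i\|\bra yK_i\ket{z_i}\|\Big)^2\le2^{-k}\|K\ket z\|^2.
\]
So $\|LKP_1\|_2^2\le2^\Delta W_1\le2^{\Delta}\cdot4W/\tau$, and (\ref{keep}) again follows from (\ref{zeta}).

{\em Step 3: two bounds on amplitudes.} Write $L=2^{-ku_r/2}\sum_yL_y$, a sum of $2^{ku_r}$ terms. In the state test, $y\in V_r^k$ and $L_y=\bra y\otimes\bra{\Phi_y}$, where $\Phi_y$ is a Pauli image of $k$ copies of the core state $\Phi$. In the key test, $L_y=\bra{y,\dots,y}\otimes G_y$, and we put $y_i=y$. For $0\le j\le r$ define
\[
\beta_j(y,z^{\le j})=\Tr L_yK\,\Pi(z^{\le j})\,\phi',\qquad\text{so that}\qquad\beta_{j-1}=\sum_{z^j}\beta_j.
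\]

For a party in a layer, put $\alpha_i(z_i|y)=\|\bra{y_i}K_i\ket{z_i}\|^2$. By Step~1, $\sum_{z_i}\alpha_i(z_i|y)\le1$. If there is a core, the vector $\bra z\phi'$ is a superposition of states $\Phi_e$ with at most $t$ errors, up to a Pauli operator that depends only on $z$. Absorb the input and output Pauli operators into the $K_i$ and apply Claim~3. If there is no core, use Cauchy-Schwarz. Whenever $\beta_r(y,z)\ne0$, the string $z$ is not heavy, so
\begin{equation}
\log|\beta_r(y,z)|^2\lesssim-\frac{N_0\Delta}2-nu_r+\log\nu_r(b_r)+\sum_i\log\alpha_i(z_i|y). \label{point}
\end{equation}

For $j\ge1$ put $\Lambda_j=\sum_{y,z^{\le j}}|\beta_j|^2/\nu_j(b_j)$, omitting cosets of mass zero. Write $\Pi=\Pi(z^{\le j})$. In both tests $\sum_y|\beta_j|^2\le\|K\Pi\phi'\|_2^2$, because $\sum_yL_y^\dagger L_y\le I$ and $\Pi\phi'$ has rank at most one. This quantity vanishes if $z^{\le j}$ has a heavy prefix. Otherwise we split $\phi'$ as $\phi-(\phi-\phi')$. Since $\Pi$ commutes with $P_j$ and $P_j\phi=\phi$,
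\[
\|K\Pi\phi\|_2^2\le\Tr(K\Pi P_jK^\dagger)\ \Gamma\,2^{-nu_j}\nu_j(b_j).
\]
The term $\Pi(\phi-\phi')$ vanishes if $j=r$, and in particular in the key test. If $j<r$, it comes from heavy points at later levels. Each coset at a later level lies over a single coset $b_j$, so the squared norms of these terms add up to at most $r\zeta\nu_j(b_j)$ on that coset. Also, $K$ is then a contraction. Altogether $\Lambda_j\le2\Gamma W_j+2r\zeta|\cT|$. By (\ref{AB}) and (\ref{zeta}),
\begin{equation}
\log\frac{|\cT|}{|\cT_j|}\lesssim\log\frac W{\Lambda_j}. \label{ratio}
\end{equation}

{\em Step 4: one distribution for all the constraints.} Draw $y$ with probability proportional to $|\beta_0(y)|$. Then draw $z^1,\dots,z^r$ in turn, each $z^j$ with conditional probability proportional to $|\beta_j(y,z^{\le j})|$. When $x$ is drawn in proportion to $|\beta(x)|$, we have $\log\sum_x|\beta(x)|=H(x)+\E\log|\beta(x)|$. Starting from (\ref{keep}), and using this identity with the triangle inequality at each level, we get
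\begin{equation}
ku_r+\log(W/4)\le2H(y,z^{\le j})+\E\log|\beta_j|^2\qquad(0\le j\le r). \label{tree}
\end{equation}
We also have
\begin{equation}
H(y,z^{\le j})\le ku_r+H(b_j)+H(z^{\le j}\mid y,b_j),\qquad\E\log\nu_j(b_j)\le-H(b_j). \label{split}
\end{equation}
Jensen's inequality gives $\log\Lambda_j\ge H(y,z^{\le j})+\E\log|\beta_j|^2+H(b_j)$. Together with (\ref{ratio})--(\ref{split}), this yields
\begin{equation}
\log\frac{|\cT|}{|\cT_j|}\lesssim H(z^{\le j}\mid y,b_j). \label{phase}
\end{equation}

Next take $j=r$ in (\ref{tree}) and insert (\ref{point}). Use $\E\log\alpha_i(z_i|y)\le-H(z_i\mid y)$. Bound one of the two terms $H(y,z)$ by (\ref{split}), and the other by $ku_r+H(z\mid y)$. The result is
\[
\log W\lesssim-(u_r+N_0/2)\Delta+H(z\mid y,b_r)-\TC(z\mid y).
\]
Since $u_r+N_0/2=N-M$, the first inequality of (\ref{AB}) gives
\begin{equation}
\log|\cT|\lesssim M\Delta+H(z\mid y,b_r)-\TC(z\mid y). \label{bits}
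\end{equation}

Add $(1-\eta)\mu_j$ times (\ref{phase}) to (\ref{bits}), for each $j$. Every sampled $z$ has $\Pi(z)\phi\ne0$, so at most $t$ of its copies lie outside $V_r$. By Claim~4, applied for each value of $y$, the entropy terms total at most $Ct\log(1/\eta)$. Removing the factors $1-\eta$ costs at most $C\eta\log|\cT|$.~Q.E.D.

\subsection{Proof of Theorem 1}

Take protocols of rate $R$ whose score on $\rho^{\otimes n}$ tends to one. By discarding outputs we may assume $k\le n$ and $R\le1$. Let $P$ project onto the $\psi_e$ whose type is within $n^{-1/3}$ of $p$. Restrict $\rho^{\otimes n}$ to its typical eigenvalues and then project with $P$. The resulting operator is within $o(1)$ of $\rho^{\otimes n}$ in trace norm, and it is at most $2^{-nS(\rho)+o(n)}P$.

The projector $P$ is a sum over polynomially many type classes, each of size $2^{nH(e)+o(n)}$. So one of these classes, $\cT$, satisfies the hypothesis of Claim~5 with $a=n\chi+o(n)$ and $t=n\epsilon+o(n)$. For this class $\log(|\cT|/|\cT_j|)=nH(e\mid e+U_j)+o(n)$. Dividing by $n$ gives
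\begin{equation}
H(e)+\sum_j\mu_jH(e\mid e+U_j)\le M(1-R)+C\big[\eta\,(1-R+H(e))+\epsilon\log(1/\eta)+\chi\big]. \label{final}
\end{equation}
By (\ref{weak}), the left side is $\ell\sum_{e\ne0}\kappa(e)p(e)+O(\epsilon)$. If $1-R\ge N\epsilon\ell$, then $R$ already satisfies the bound (\ref{main}). Otherwise take $\eta=1/\ell$ in (\ref{final}). Rates above one are impossible, since each party holds one qubit per copy.~Q.E.D.

\section{Conference key agreement with noisy GHZ states}

We return to the GHZ state and the notation of Section~II.

{\bf Theorem 4:} Let $N\ge3$, and let $\rho$ be any $N$-qubit state with GHZ infidelity $0<\epsilon\le1/16$. Then both $\Dk(\rho)$ and $D(\rho)$ equal
\[
1-(w_0+\bar w)\,\ell+O(\epsilon\log\ell+\chi+w_*\ell).
\]
For the Werner-like state, both equal
\[
1-\frac1{N-1}\Big(1+\frac{N-2}{2^N-1}\Big)\epsilon\ell+O(\epsilon\log\ell).
\]
In both cases the key rate is achieved, to this accuracy, by measuring every qubit in the $Z$ basis and processing the outcomes classically.

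For three parties $w_*=0$, so the first formula covers all weak Pauli noise. For any $N$ it covers independent Pauli noise, which may differ from party to party, since then $\chi=0$ and $w_*=O(\epsilon^2)$ as the single-qubit error rates tend to zero.

{\it Proof}: Measuring GHZ states gives key, so $D\le\Dk$. The Werner-like case therefore follows from Theorems~1 and~2. In the general case the lower bound is (\ref{ghzlow}), and Theorem~1 gives the upper bound with $\sum_{i=1}^Nw_i/(N-1)$ in place of $\bar w$.

It remains to prove the upper bound with $w_i$ in place of $\bar w$. Let $\sigma_i$ be $\psi$ after party $i$ suffers each of $X,Y,Z$ with probability $1/6$. Across the cut between $i$ and the others, this is a two-qubit Werner state of fidelity $1/2$. Hence $\sigma=(1-\epsilon)\sigma_i+\epsilon I/2^N$ is separable across that cut. The key rate is at most the relative entropy to any such state \cite{HHHO}. So
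\[
\Dk(\rho)\le-\Tr\rho\log\sigma-S(\rho)\le1+(\epsilon-w_0-w_i)\ell-\epsilon\ell+\chi+O(\epsilon),
\]
as required.

For the last statement, the parties measure in $Z$. In each copy they all flip their bits according to a public coin, which allows us to treat $\rho$ as diagonal. Each party broadcasts the same random linear hash of its string, of length $nm_Z$. By the union bound of Claim~1, this identifies the bit-flip patterns provided that $m_Z\dim U>H(e_{\rm bit}\mid e_{\rm bit}+U)$ for every nonzero space $U$ of patterns. We may take $m_Z=(\bar w+w_*)\ell+C\epsilon$. For the Werner-like state we may take $m_Z=(\epsilon-w_0)\ell/(N-1)+C\epsilon$, because $(2^u-1)/u$ increases with $u$.

Given the patterns, all broadcasts are determined by that of the first party. Given Eve's system and the pattern, the first party's bit has entropy $1-H(e_{\rm ph}\mid e_{\rm bit})=1-w_0\ell+O(\epsilon)$. Privacy amplification \cite{Renner} extracts this amount, less $m_Z$, per copy.~Q.E.D.

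{\bf Remark 1:} For protocols that learn the error, the bound needs no weak-noise assumption. Let $\rho$ be diagonal, and suppose that each outcome $m$ of a distillation protocol comes with a guess $\hat e$ of the error string, correct with probability tending to one. Choose a typical type class $\cT$ on which guessing and distillation jointly succeed with probability at least $1/2$. Run Step~1 over the outcomes with $\hat e\in\cT$, using $f=|LK\psi_{\hat e}|^2/|\cT|$. After absorbing the Pauli operator $\hat e$ into $K$, Steps~2--4 apply with $\phi=\psi^{\otimes n}$, $W=|LK\phi|^2$ and $t=0$. Letting $\eta\to0$ gives
\[
R\le1-\frac1M\Big[H(e)+\sum_j\mu_jH(e\mid e+U_j)\Big].
\]
For the GHZ state the right side is $1-H(e_{\rm bit})/(N-1)-H(e_{\rm ph}\mid e_{\rm bit})$. Any higher yield must come from leaving some errors unidentified.

{\bf Remark 2:} Distilled GHZ states can be used to share classical secrets, as in \cite{CL}. Our yields are thus achievable rates for that task too. We have not proved that they are optimal for it.

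Theorems~2--4 determine the leading term of the loss for fixed $N$. They do not give the exact yield at a fixed noise level, and we do not know whether the factor $\log\ell$ in the error term is needed. Theorem~1 is not tight for every shape of noise, as the terms $w_i$ in Theorem~4 show. The leading coefficient for arbitrary correlated noise on four or more parties remains open.

\end{document}
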